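# Realized Principal Components and Nonlinear Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether high frequency principal component analysis (PCA) is equivalent to compressing prices through a nonlinear map. For an Itô semimartingale with summable jumps, whose spot covariance is an Itô semimartingale of rank at least two, the answer is yes in sample. Almost surely, the infimum of the continuous quadratic variation left unexplained by smooth autoencoders with $r$ factors is the sum of the realized eigenvalues beyond the $r$th. Out of sample, when the spot eigenvalues lie in $[m,M]\subset(0,\infty)$ and the expected occupation density is locally bounded away from zero, fixed autoencoders can match realized PCA only if linear PCA already does. Over long horizons, with the same eigenvalue bounds and under a law of large numbers and functional and local limit theorems, uniformly Lipschitz autoencoders recover at most the fraction $1-m/M$ of the gain of realized over linear PCA. This fraction is sharp.

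KEYWORDS: Itô Semimartingale, High Frequency, Realized Eigenvalue, Nonlinear Principal Components, Autoencoder, Occupation Measure.

JEL CODES: C14, C38, C45, C58.

## 1 Introduction

Principal component analysis (PCA) finds the best way to compress a vector into a few factors, and to reconstruct it from them, by linear maps. There are two natural ways of going beyond linearity. The first replaces the linear maps by nonlinear ones. This gives the autoencoder of Kramer (1991), variants of which are used in asset pricing, e.g., by Gu, Kelly, and Xiu (2021). The second keeps linear combinations but lets them change from one instant to the next. This gives the realized PCA of Aït-Sahalia and Xiu (2019), who diagonalize the spot covariance matrix $c_s$ of a semimartingale $X$ and integrate its eigenvalues over time.

One motivation that Aït-Sahalia and Xiu (2019) give for their construction is that, because of Itô's lemma, instantaneous linear combinations can account for nonlinear relationships. That argument runs in one direction. A nonlinear function of prices is, up to drift and jumps, a stochastic integral. But a realized principal component is a path-dependent integral, and there is no evident reason for its integrand to be the gradient of anything. This paper asks the converse question: can the variation explained by $r$ realized principal components be explained by $r$ nonlinear functions of current prices?

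In sample, it can. Suppose that $X$ has summable jumps and that $c$ is an Itô semimartingale of rank at least two. We show that, almost surely,

$$\inf_{f:\mathbb R^d\to\mathbb R^r,\ g:\mathbb R^r\to\mathbb R^d}\ \mathrm{Tr}\,[X-g(f(X)),X-g(f(X))]^c_t=\sum_{j>r}\int_0^t\lambda_j(c_s)\,ds,$$

where the infimum is taken path by path over smooth maps. It is unchanged if both maps must be 1-Lipschitz. No factor structure, Markov property or separation of eigenvalues is needed. In particular, the identity holds when the eigenvectors are driven by shocks unrelated to prices. It can fail when $c$ has rank one.

Out of sample, the conclusion is reversed. Suppose that the eigenvalues of $c_s$ lie in $[m,M]$ with $m>0$, and that the expected occupation density of $X$ is locally bounded away from zero. Then nonrandom autoencoders can approach the expected loss of realized PCA only if one fixed subspace is a leading eigenspace at almost all times. In that case linear PCA does equally well. Under long-run conditions that make $X$ diffusive, we also find the largest share of the gain of realized over linear PCA that uniformly Lipschitz autoencoders can recover: it is $1-m/M$.

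Several strands of work are related. Chen, Mykland, and Zhang (2020) and Chen (2024) extend the estimation theory of realized PCA to noisy data, taking its targets as given. Baldi and Hornik (1989) show that optimal linear autoencoders perform classical PCA, and Kambhatla and Leen (1997) compare local PCA with nonlinear autoencoders experimentally. Chen, Hansen, and Scheinkman (2009) study nonlinear principal components of diffusions under a different, population criterion. Hill and Ye (2026) use observed stochastic dynamics to regularize autoencoder charts of a manifold. We are not aware of an earlier exact comparison between realized eigenvalues and nonlinear autoencoders.

On the mathematical side, the closest results are Lusin-type theorems for gradients. Alberti (1991) and Marchese and Schioppa (2019) show that a vector field equals a gradient outside a set of small measure. This is not enough here, because the gradient may blow up on the exceptional set. De Masi and Marchese (2024) remove the blow-up in directions orthogonal to the decomposability bundle of Alberti and Marchese (2016). Our main technical result shows that this bundle is trivial for the occupation measure of $X$. The use of Fourier multipliers for such a purpose is inspired by De Philippis and Rindler (2016), and the logarithmic scale of planar sojourn times goes back to Ray (1963). The out-of-sample results rest on the rigidity theorem of Friesecke, James, and Müller (2002) and on the translation method for composite materials, see Milton (2002).

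Section 2 describes the model and the loss. Section 3 states the results, and Section 4 offers concluding remarks. The appendix contains the proofs.

## 2 The Setup

### 2.1 Notation

We fix integers $1\le r<d$. The Euclidean norm of a vector or matrix is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\rm op}$, and $\mathbb I$ is the identity matrix. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$. The set of orthogonal projections of rank $r$ in $\mathbb R^d$ is $\mathcal P_r$. The Jacobian of a map $h$ is $\partial h$, and $h$ is *nonexpansive* if $\|\partial h\|_{\rm op}\le1$ everywhere. Smooth means $C^\infty$. We write $|E|$ for Lebesgue measure and $K$ for constants whose value can change.

### 2.2 Dynamics of the Variable

On a filtered probability space, let

$$X_s=X_0+\int_0^sb_u\,du+\int_0^s\sigma_u\,dW_u+\int_0^s\!\!\int\delta(u,z)\,\mathfrak p(du,dz),\qquad c_s=\sigma_s\sigma_s^\intercal.\tag{1}$$

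Here $X$ is $d$-dimensional, $W$ is a Brownian motion, and $\mathfrak p$ is a Poisson measure with compensator $du\otimes\nu(dz)$. The variation left unexplained on $[0,t]$ by $r$ realized principal components is

$$L_t^{\rm real}=\sum_{j>r}\int_0^t\lambda_j(c_s)\,ds.$$

### 2.3 Autoencoders

An *autoencoder* is a map $h=g\circ f$ with a smooth encoder $f:\mathbb R^d\to\mathbb R^r$ and a smooth decoder $g:\mathbb R^r\to\mathbb R^d$. Let $\mathcal A$ be the class of all autoencoders, and $\mathcal A_1$ the subclass in which $f$ and $g$ are nonexpansive. As in realized PCA, the criterion is the continuous part of the quadratic variation:

$$L_t(h)=\mathrm{Tr}\,[X-h(X),X-h(X)]^c_t=\int_0^t\|(\mathbb I-\partial h(X_s))\sigma_s\|^2ds.\tag{2}$$

The last integral defines $L_t(h)$ on each path for all $h$ at once. With

$$\mathcal D(A,c)=\mathrm{Tr}\big((\mathbb I-A)c(\mathbb I-A)^\intercal\big)-\sum_{j>r}\lambda_j(c),$$

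we have $L_t(h)-L^{\rm real}_t=\int_0^t\mathcal D(\partial h(X_s),c_s)ds$.

**Lemma 1.** *Let $c$ be positive semidefinite, let $A$ have rank at most $r$, and let $Q\in\mathcal P_r$ satisfy $QA=A$.*

*(i) $\mathcal D(A,c)=\mathcal D(Q,c)+\mathrm{Tr}\big((Q-A)c(Q-A)^\intercal\big)$, and both terms are nonnegative.*

*(ii) If $m\mathbb I\le c\le M\mathbb I$ with $m>0$, then for every $\Pi\in\mathcal P_r$,*

$$\frac mM\,\mathcal D(\Pi,c)\ \le\ \mathcal D(Q,c)+\frac m2\|Q-\Pi\|^2\ \le\ \mathcal D(A,c)+2m\,\mathrm{Tr}\big(A(\mathbb I-\Pi)\big).\tag{3}$$

Part (i) is classical. It gives $L_t(h)\ge L^{\rm real}_t$ for all $h\in\mathcal A$. It also shows that the best linear autoencoders, in sample and in expectation, have losses

$$L_t^{\rm lin}=\sum_{j>r}\lambda_j\Big(\int_0^tc_s\,ds\Big),\qquad\bar L_t^{\rm lin}=\sum_{j>r}\lambda_j\Big(\mathrm E\int_0^tc_s\,ds\Big).$$

### 2.4 Prescribing a Jacobian

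To approach $L^{\rm real}_t$, we must prescribe a Jacobian along the path. The obstructions are described by *flows*, by which we mean finite $\mathbb R^d$-valued measures on $\mathbb R^d$ whose distributional divergence is a finite measure.

**Lemma 2.** *Let $\mu$ be a finite measure on $\mathbb R^d$ that is singular with respect to every flow. Let $H:\mathbb R^d\to\mathbb R^{r\times d}$ be Borel, with $\|H\|_{\rm op}\le1$. Then there are nonexpansive maps $\phi_n\in C_c^\infty(\mathbb R^d;\mathbb R^r)$ such that $\phi_n\to0$ uniformly and $\partial\phi_n\to H$ in $L^2(\mu)$.*

For $r=1$ this is essentially contained in De Masi and Marchese (2024). We include a short duality proof, which gives the operator norm bound for all $r$.

## 3 Main Results

### 3.1 Assumptions

The first assumption is maintained throughout.

**Assumption 1.** *The drift $b$ is progressively measurable and locally bounded. The process $c$ is an Itô semimartingale with locally bounded drift and volatility, and with jumps $\tilde\delta(s,z)$ driven by $\mathfrak p$. There are stopping times $\tau_n\uparrow\infty$ and nonrandom $\nu$-integrable functions $\bar\delta_n$ such that $(\|\delta(s,z)\|+\|\tilde\delta(s,z)\|^2)\wedge1\le\bar\delta_n(z)$ for $s\le\tau_n$.*

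These are conditions (H-1) for $X$ and (H-2) for $c$ in Jacod and Protter (2012), which Aït-Sahalia and Xiu (2019) also impose. The in-sample identity requires one further condition.

**Assumption 2.** *Almost surely, $c_s$ has rank at least two for almost every $s\in[0,t]$.*

The out-of-sample results use the following.

**Assumption 3.** *There are constants $0<m<M$ such that $m\mathbb I\le c_s\le M\mathbb I$ for all $s$.*

### 3.2 The Occupation Measure

Let $T=\{s\in[0,t]:\operatorname{rank}c_s\ge2\}$, and define the random measure $\mu(E)=|\{s\in T:X_s\in E\}|$.

**Proposition 1.** *Under Assumption 1, the following hold almost surely.*

*(i) There is a Borel map $\mathsf s:\mathbb R^d\to[0,t]$ with $\mathsf s(X_s)=s$ for almost every $s\in T$.*

*(ii) The measure $\mu$ is singular with respect to every flow.*

By (i), the eigenvectors on one path can be written as functions of the current price. By (ii) and Lemma 2, those functions are limits of gradients. Rank two is the critical case, since a planar diffusion returns to every neighborhood of its past positions and forms loops at all small scales.

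### 3.3 Autoencoders in Sample

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Then, almost surely:*

*(i) $\inf_{h\in\mathcal A}L_t(h)=\inf_{h\in\mathcal A_1}L_t(h)=L^{\rm real}_t$.*

*(ii) Let $\Gamma_s$ be any measurable $d\times r$ matrix of orthonormal eigenvectors for the $r$ largest eigenvalues of $c_s$. For each $\varepsilon>0$ there are nonexpansive $f,g\in C_c^\infty$ with*

$$\int_0^t\Big(\|\partial f(X_s)-\Gamma_s^\intercal\|^2+\|\partial g(f(X_s))-\Gamma_s\|^2\Big)ds\le\varepsilon.\tag{4}$$

*(iii) For each $\varepsilon>0$ there is $h\in\mathcal A$ with $L_t(h)\le L^{\rm real}_t+\varepsilon$ and $\int_0^t\|X_s-h(X_s)\|^2ds\le\varepsilon$.*

By (ii), the factors $f(X)$ approximate the realized principal components $\int\Gamma_{s-}^\intercal dX_s$ in continuous quadratic variation, whenever the latter are defined. The Jacobian of the decoder approximates the loadings. Since quadratic variation ignores drift, this says nothing about levels. Part (iii) shows that price levels can be fitted as well, if the decoder is allowed to expand.

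Assumption 2 cannot be dropped.

**Example 1** (Rank One). Let $X_s=x(W_s)$, where $x(\theta)=(\cos\theta,\sin\theta)^\intercal$ and $W$ is scalar. Take $r=1$, so that $L^{\rm real}_t=0$. With positive probability the range of $W$ on $[0,t]$ is longer than $2\pi$. Its local time is then at least some $\ell>0$ on an interval of length $2\pi$. Any encoder takes equal values at some pair of antipodal points. The values of $q(\theta)=x(\theta)-h(x(\theta))$ at these points are at distance 2. Hence $L_t(h)\ge\ell\int_0^{2\pi}\|q'\|^2d\theta\ge8\ell/\pi$ for every $h\in\mathcal A$.

For continuous nondegenerate processes, the infimum is attained only when nonlinearity is of no use.

**Proposition 2.** *Suppose Assumption 1 holds, $X$ is continuous, and $c_s$ is positive definite for almost every $s$. Almost surely, some $h\in\mathcal A$ has $L_t(h)=L^{\rm real}_t$ if and only if $L^{\rm lin}_t=L^{\rm real}_t$.*

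### 3.4 Discrete Observations

Suppose that $X$ is observed at multiples of $\Delta_n\to0$, and write $\Delta_i^nX=X_{i\Delta_n}-X_{(i-1)\Delta_n}$. The truncated training loss is

$$\widehat L_n(h)=\sum_{i\le t/\Delta_n}\|\Delta_i^nX-\Delta_i^nh(X)\|^2\,1_{\{\|\Delta_i^nX\|\le u_n\}}.$$

Let $\mathcal A_1(k)$ consist of those $h\in\mathcal A_1$ whose second derivatives are bounded by $k$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. Let $u_n\asymp\Delta_n^\varpi$ with $0<\varpi<1/2$, and let $k_n\to\infty$ with $k_nu_n\to0$. Then*

$$\inf_{h\in\mathcal A_1(k_n)}\widehat L_n(h)\xrightarrow{\rm p}L^{\rm real}_t.$$

*Suppose also that $\lambda_r(c_s)>\lambda_{r+1}(c_s)$ and $\lambda_d(c_s)>0$ for almost every $s$. If $\hat h_n\in\mathcal A_1(k_n)$ attains the infimum up to $o_p(1)$, then $\int_0^t\|\partial\hat h_n(X_s)-\Gamma_s\Gamma_s^\intercal\|^2ds\xrightarrow{\rm p}0$.*

Thus, over a wide range of complexities, the training loss settles at the value given by realized PCA. The procedure uses no local windows, and it is invariant to reordering the pairs of consecutive observations. We do not claim a rate of convergence.

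### 3.5 Autoencoders out of Sample

We now require $h$ to be nonrandom. It may be chosen with full knowledge of the law of $X$, so the lower bounds below also apply to autoencoders trained on independent data.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, and that the measure $\int_0^t\mathrm P(X_s\in\cdot)\,ds$ has a density $p$ that is bounded away from zero on every ball. For each $\varepsilon>0$ there is a constant $K_\varepsilon$, depending only on $(\varepsilon,p,m,M,d)$, such that*

$$\bar L^{\rm lin}_t-\mathrm EL^{\rm real}_t\le K_\varepsilon\big(\mathrm EL_t(h)-\mathrm EL^{\rm real}_t\big)+\varepsilon\qquad\text{for all }h\in\mathcal A.\tag{5}$$

*Consequently, $\inf_{h\in\mathcal A}\mathrm EL_t(h)=\mathrm EL^{\rm real}_t$ if and only if one nonrandom $r$-dimensional subspace is spanned by leading eigenvectors of $c_s$ for almost every $(s,\omega)$.*

**Remark 1.** The theorem covers uniformly elliptic diffusions with smooth bounded coefficients, for which $c_s$ is a known function of $X_s$. The obstruction therefore does not come from latent volatility. It comes from the fact that a field of rank-$r$ orthogonal projections on $\mathbb R^d$ is a Jacobian only if it is constant.

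### 3.6 Long Horizons

The constant in (5) depends on the distribution of prices. It becomes explicit when prices spread out as a random walk does.

**Assumption 4.** *As $t\to\infty$: (a) $t^{-1}\int_0^tc_s\,ds$ converges in probability to a constant matrix $\bar c$; (b) $(X_{ut}/\sqrt t)_{0\le u\le1}$ converges in law to a continuous process; (c) the law of $X_t/\sqrt t$ converges in total variation to a law with a density.*

**Theorem 3.** *Suppose Assumptions 1, 3 and 4 hold. For any nonrandom $h_t\in\mathcal A$ with $\sup_{t,x}\|\partial h_t(x)\|<\infty$,*

$$\liminf_{t\to\infty}\frac1t\Big\{\mathrm EL_t(h_t)-\frac mM\,\bar L^{\rm lin}_t-\Big(1-\frac mM\Big)\mathrm EL^{\rm real}_t\Big\}\ge0.\tag{6}$$

*For every $d$, $r$, $m$ and $M$, the weight $m/M$ cannot be replaced by a larger one, even if $h_t$ is a single element of $\mathcal A_1$.*

## 4 Conclusions

Under Assumptions 1 and 2, sums of realized eigenvalues solve a nonlinear compression problem on the observed path. This gives an exact sense in which realized PCA is nonlinear. The solution, however, belongs to the path. Under the conditions of Theorem 2, no nonrandom autoencoder comes arbitrarily close to it unless linear PCA attains it.

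In applications, an autoencoder that beats linear PCA on one window of high frequency returns is therefore not, by itself, evidence of a stable nonlinear factor structure. Time variation in the leading eigenspace produces the same improvement, whatever its source. The rate of convergence in Corollary 1 remains open.

## References

Acerbi, E., and N. Fusco (1984): "Semicontinuity Problems in the Calculus of Variations," *Archive for Rational Mechanics and Analysis*, 86, 125–145.

Aït-Sahalia, Y., and D. Xiu (2019): "Principal Component Analysis of High-Frequency Data," *Journal of the American Statistical Association*, 114, 287–303. Earlier version: Working Paper No. 15-39, 2015.

Alberti, G. (1991): "A Lusin Type Theorem for Gradients," *Journal of Functional Analysis*, 100, 110–118.

Alberti, G., and A. Marchese (2016): "On the Differentiability of Lipschitz Functions with Respect to Measures in the Euclidean Space," *Geometric and Functional Analysis*, 26, 1–66.

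Baldi, P., and K. Hornik (1989): "Neural Networks and Principal Component Analysis: Learning from Examples without Local Minima," *Neural Networks*, 2, 53–58.

Bhattacharya, R. (1985): "A Central Limit Theorem for Diffusions with Periodic Coefficients," *Annals of Probability*, 13, 385–396.

Chen, D., P. A. Mykland, and L. Zhang (2020): "The Five Trolls under the Bridge: Principal Component Analysis with Asynchronous and Noisy High Frequency Data," *Journal of the American Statistical Association*, 115, 1960–1977.

Chen, R. Y. (2024): "'Sound and Fury': Nonlinear Functionals of Volatility Matrix in the Presence of Jump and Noise," arXiv:2404.00606.

Chen, X., L. P. Hansen, and J. Scheinkman (2009): "Nonlinear Principal Components and Long-Run Implications of Multivariate Diffusions," *Annals of Statistics*, 37, 4279–4312.

Dacorogna, B. (2008): *Direct Methods in the Calculus of Variations*. Springer, second edn.

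De Masi, L., and A. Marchese (2024): "A Refined Lusin Type Theorem for Gradients," arXiv:2411.15012.

De Philippis, G., and F. Rindler (2016): "On the Structure of A-Free Measures and Applications," *Annals of Mathematics*, 184, 1017–1039.

Friesecke, G., R. D. James, and S. Müller (2002): "A Theorem on Geometric Rigidity and the Derivation of Nonlinear Plate Theory from Three-Dimensional Elasticity," *Communications on Pure and Applied Mathematics*, 55, 1461–1506.

Gu, S., B. Kelly, and D. Xiu (2021): "Autoencoder Asset Pricing Models," *Journal of Econometrics*, 222, 429–450.

Hill, S., and F. X.-F. Ye (2026): "Geometric Regularization of Autoencoders via Observed Stochastic Dynamics," arXiv:2604.16282.

Jacod, J., and P. Protter (2012): *Discretization of Processes*. Springer.

Kambhatla, N., and T. K. Leen (1997): "Dimension Reduction by Local Principal Component Analysis," *Neural Computation*, 9, 1493–1516.

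Kramer, M. A. (1991): "Nonlinear Principal Component Analysis Using Autoassociative Neural Networks," *AIChE Journal*, 37, 233–243.

Marchese, A., and A. Schioppa (2019): "Lipschitz Functions with Prescribed Blowups at Many Points," *Calculus of Variations and Partial Differential Equations*, 58.

Milton, G. W. (2002): *The Theory of Composites*. Cambridge University Press.

Nash, J. (1958): "Continuity of Solutions of Parabolic and Elliptic Equations," *American Journal of Mathematics*, 80, 931–954.

Ray, D. (1963): "Sojourn Times and the Exact Hausdorff Measure of the Sample Path for Planar Brownian Motion," *Transactions of the American Mathematical Society*, 106, 436–444.

Stein, E. M. (1970): *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

## Appendix A Mathematical Proofs

### Appendix A.1 Proof of Lemma 1

(i) Write $\mathbb I-A=(\mathbb I-Q)+(Q-A)$. The cross term vanishes because $(\mathbb I-Q)(Q-A)=0$. Moreover, $\mathcal D(Q,c)=\sum_{j\le r}\lambda_j(c)-\mathrm{Tr}(Qc)\ge0$ by Ky Fan's maximum principle. Equality holds exactly when the range of $Q$ is spanned by leading eigenvectors.

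(ii) The singular value decomposition gives orthonormal bases $(q_i)$ and $(p_i)$ of the ranges of $Q$ and $\Pi$ with $q_i^\intercal p_j=1_{\{i=j\}}\cos\theta_i$. Thus $S^2:=\sum_i\sin^2\theta_i=\frac12\|Q-\Pi\|^2$.

The spaces $E_i=\mathrm{span}(q_i,p_i)$ are mutually orthogonal and have dimension at most two. Let $w_i$ maximize $w^\intercal cw$ over unit vectors in $E_i$. For every unit $w\in E_i$,

$$w_i^\intercal cw_i-w^\intercal cw=\beta_i\sin^2\angle(w,w_i),\qquad0\le\beta_i\le M-m.$$

With $\mathcal D_0=\mathcal D(\sum_iw_iw_i^\intercal,c)\ge0$, it follows that

$$\mathcal D(Q,c)=\mathcal D_0+\sum_i\beta_i\sin^2\angle(q_i,w_i),\qquad\mathcal D(\Pi,c)=\mathcal D_0+\sum_i\beta_i\sin^2\angle(p_i,w_i).$$

Since $|\sin(x+y)|\le|\sin x|+|\sin y|$, the Minkowski and Cauchy–Schwarz inequalities give

$$\mathcal D(\Pi,c)\le\Big(\sqrt{\mathcal D(Q,c)}+\sqrt{M-m}\,S\Big)^2\le\frac Mm\big(\mathcal D(Q,c)+mS^2\big).$$

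This is the first inequality in (3). The second follows from (i), $c\ge m\mathbb I$, and

$$\|Q-A\|^2\ge\|(Q-A)(\mathbb I-\Pi)\|^2\ge S^2-2\,\mathrm{Tr}\big(A(\mathbb I-\Pi)\big),$$

where we used $\|Q(\mathbb I-\Pi)\|^2=S^2$ and $QA=A$. ∎

### Appendix A.2 Proof of Lemma 2

Fix $\varepsilon>0$, and give $C_c^\infty(\mathbb R^d;\mathbb R^r)$ the norm $\max(\sup\|\phi\|/\varepsilon,\ \sup\|\partial\phi\|_{\rm op})$. The Jacobians of the maps in its unit ball form a convex subset of $L^2(\mu)$. It suffices to show that $H$ lies in the closure of this set.

If it does not, there is $G\in L^2(\mu)$ such that the functional $\phi\mapsto\int\langle G,\partial\phi\rangle d\mu$ has norm

$$\alpha<\int\langle G,H\rangle d\mu\le\int\|G\|_*\,d\mu.$$

Here $\|\cdot\|_*$ is the nuclear norm, which is dual to $\|\cdot\|_{\rm op}$. By the Hahn–Banach and Riesz theorems,

$$\int\langle G,\partial\phi\rangle d\mu=\int\phi\cdot d\beta+\int\langle\partial\phi,dS\rangle$$

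for a finite vector measure $\beta$ and a matrix measure $S$ whose total variation in nuclear norm is at most $\alpha$. This identity says that each row of $S-G\mu$ is a flow, and hence is singular with respect to $\mu$. The absolutely continuous part of $S$ is therefore $G\mu$. So $\alpha\ge\int\|G\|_*d\mu$, a contradiction. ∎

### Appendix A.3 Proof of Proposition 1

By standard localization (Jacod and Protter (2012), Section 4.4.1), we may assume that $b$, $c$, and the drift and volatility of $c$ are bounded. We may also assume that $\|\delta\|+\|\tilde\delta\|^2\le\bar\delta$ for a bounded $\nu$-integrable function $\bar\delta$. The proof has five steps.

**1) Reduction to the plane.** Let $\mathcal K_k$ be the set of symmetric $2\times2$ matrices with eigenvalues in $[1/k,k]$. Fix an integer $k\ge2$ and a rational $2\times d$ matrix $\Xi$. Take a smooth cutoff $0\le\chi\le1$ that equals 1 on $\mathcal K_k$ and is supported in $\mathcal K_{2k}$. Put $\Phi(a)=\chi(a)a+(1-\chi(a))\mathbb I$ and $a_u=\Phi(\Xi c_u\Xi^\intercal)\in\mathcal K_{2k}$. On a product extension carrying an independent planar Brownian motion $W'$, define

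$$Y_s=\Xi(X_s-X_0)+\int_0^s1_{\{\Xi c_u\Xi^\intercal\notin\mathcal K_k\}}\big(a_u^{1/2}dW_u'-\Xi\sigma_u\,dW_u\big).$$

Then $Y$ has spot covariance $a$, and

$$Y-\Xi X\text{ is constant on every interval on which }\Xi c\,\Xi^\intercal\in\mathcal K_k.\tag{A.1}$$

For a smooth function $F(y,a)$, Itô's formula gives

$$dF(Y_u,a_u)=\Big(\tfrac12\mathrm{Tr}(a_u\partial_y^2F)+\epsilon^1_u+\epsilon^2_u+\epsilon^3_u\Big)du+dZ_u,\tag{A.2}$$

where $Z$ is a local martingale and:

- $\epsilon^1$ is a linear combination of the entries of $\partial_yF$ and $\partial_y\partial_aF$, with bounded coefficients that do not depend on $F$;
- $|\epsilon^2_u|\le K\sup_{a'\in\mathcal K_{2k}}(\|\partial_aF\|+\|\partial_a^2F\|)(Y_u,a')$;
- $\epsilon^3_u=\int\big(F(Y_u+\Xi\delta(u,z),a')-F(Y_u,a')\big)\nu(dz)$, where $a'=a'(u,z)\in\mathcal K_{2k}$ is the value of $a$ after the jump.

**2) Estimates for the planar occupation measure.** For an interval $I\subset[0,t]$, let $\mu_I$ be the occupation measure of $Y$ during $I$. Its Fourier transform is $\hat\mu_I(\xi)=\int_Ie^{i\xi\cdot Y_u}du$. For an integer $N\ge1$, set

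$$\rho=e^{-N},\qquad\eta_N(y)=\frac{\rho^2}{\pi(\rho^2+\|y\|^2)^2},\qquad q_I=\mu_I*\eta_N,\qquad\mathcal E_I(\theta)=\int_0^\infty|\hat q_I(R\theta)|^2R\,dR,$$

where $\theta$ lies on the unit circle $\mathbb S$. The kernel $\eta_N$ is a probability density, and

$$|\hat\eta_N(\xi)|\le\frac K{1+\rho\|\xi\|},\qquad\int_{\|z\|\le2\rho}\eta_N=\frac45,\qquad\eta_N(y+z)\ge\frac{\eta_N(y)}{81}\ \text{ for }\|z\|\le2\rho.\tag{A.3}$$

**Lemma 3.** *The following hold with $K$ independent of $I$, $N$ and $\varepsilon>0$.*

*(a) $\mathrm E\|\mathcal E_I\|^2_{L^2(\mathbb S)}\le K(1+N|I|)^2$.*

*(b) $\limsup_{N}\mathrm E\,\mu_I(q_I\le\varepsilon N)\le K\varepsilon|I|$.*

*(c) Let $J$ be an interval to the right of $I$, and let $\mu_J^\zeta$ be the translate of $\mu_J$ by an $\mathcal F_{\inf J}$-measurable vector $\zeta$. Almost surely, $\mu_I$ and $\mu_J^\zeta$ are mutually singular.*

*Proof of Lemma 3.* (a) For $R\ge1$, apply (A.2) to

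$$F(y,a)=\frac{2e^{iR\theta\cdot y}}{R\,\theta^\intercal a\theta},\qquad\text{for which}\quad\tfrac12\mathrm{Tr}(a\,\partial_y^2F)=-Re^{iR\theta\cdot y}.$$

The function $F$ is $K$-Lipschitz and bounded by $K/R$. Hence $Z$ has jumps bounded by $K/R$, and its predictable quadratic variation has density at most $K$. Also $\epsilon_u^1=\beta_ue^{iR\theta\cdot Y_u}$, where $\beta$ is bounded and does not depend on $R$, and

$$|\epsilon^2_u|+|\epsilon^3_u|\le K/R+K\int(R^{-1}\wedge\bar\delta)\,d\nu.$$

This bound tends to zero as $R\to\infty$. Integrating (A.2) over $I$ yields

$$R\,\hat\mu_I(R\theta)=Z_I+O_I,\qquad|O_I|\le K(|I|+R^{-1}),\tag{A.4}$$

where $Z_I$ is the increment of $Z$ over $I$. The Burkholder–Rosenthal inequality then gives

$$\|\hat\mu_I(R\theta)\|_{L^4(\mathrm P)}\le KR^{-1}\big(|I|^{1/2}+R^{-1}\big).\tag{A.5}$$

Since $\int_1^\infty R^{-1}(1+\rho R)^{-2}dR\le N+1$, Minkowski's inequality gives $\|\mathcal E_I(\theta)\|_{L^2(\mathrm P)}\le K(1+N|I|)$. This proves (a).

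For later use, we note that $O_I\to0$ in $L^2(\mathrm P)$ as $R\to\infty$, for each $\theta$. Only the term $\int_I\beta_ue^{iR\theta\cdot Y_u}du$ needs an argument. By (A.5), it tends to zero when $\beta$ is a finite sum of bounded random variables times indicators of intervals. Such sums are dense in $L^2(\mathrm P\otimes du)$.

(b) Fix $s\in I$ with $s<s':=\sup I$. We apply (A.2) on $[s,s']$, with $y=Y_u-Y_s$, to

$$V=(\rho^2+y^\intercal a^{-1}y)^{1/2}\qquad\text{and}\qquad U=\log(V/\rho)\ge0.$$

In dimension two,

$$\tfrac12\mathrm{Tr}(a\,\partial_y^2V)=\frac{\rho^2+V^2}{2V^3}\ge\frac1{2V},\qquad\tfrac12\mathrm{Tr}(a\,\partial_y^2U)=\frac{\rho^2}{V^4}\le K\eta_N(y).$$

For $V$, the three error terms are bounded in absolute value by $K(1+V)$. Since $\mathrm E\sup_{[s,s']}V\le K$, we obtain $\mathrm E\int_s^{s'}V^{-1}du\le K$.

For $U$, the error terms are bounded above by $K(1+V^{-1})$. For $\epsilon^3$ this follows from $\log x\le x-1$. Thus $U-A$ is a local supermartingale starting at zero, where

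$$A_u=K_0\int_s^u\big(\eta_N(Y_v-Y_s)+1+V_v^{-1}\big)dv$$

for a suitable constant $K_0$. Until $A$ exceeds a level $\ell$, the process $U+\ell-A$ is a nonnegative supermartingale. Its maximal inequality gives

$$\mathrm P\big(\textstyle\sup_{[s,s']}U\ge N/2,\ A_{s'}\le\ell\big)\le2\ell/N.$$

Take $\ell=2K_0\varepsilon N$. We have $\mathrm P(\sup U\ge N/2)\to1$, because $Y$ is not constant on $[s,s']$. We also have $\mathrm P(\int_s^{s'}(1+V^{-1})du>\varepsilon N)\to0$. Since $q_I(Y_s)\ge\int_s^{s'}\eta_N(Y_u-Y_s)du$, it follows that

$$\limsup_N\mathrm P\big(q_I(Y_s)\le\varepsilon N\big)\le4K_0\varepsilon.$$

Integration over $s\in I$ and Fatou's lemma prove (b).

(c) In (A.4) for $J$, the term $Z_J$ has mean zero given $\mathcal F_{\inf J}$. So for $\xi=R\theta$ with $R\ge1$,

$$\Big|\mathrm E\Big(e^{-i\xi\cdot\zeta}\hat\mu_I(\xi)\overline{\hat\mu_J(\xi)}\Big)\Big|\le KR^{-2}\|O_J\|_{L^2(\mathrm P)}.$$

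By dominated convergence, the integral of this bound over $\theta$ is $o(R^{-2})$. Plancherel's theorem then gives $\mathrm E\int(q_I*\eta_N)\,d\mu_J^\zeta=o(N)$. By (A.3), $q_I\le K\,q_I*\eta_N$, so $\mathrm E\int q_I\,d\mu_J^\zeta=o(N)$.

The mass of the minimum measure $\mu_I\wedge\mu_J^\zeta$ is at most

$$\mu_I(q_I\le\varepsilon N)+\frac1{\varepsilon N}\int q_I\,d\mu_J^\zeta.$$

Take expectations, let $N\to\infty$ using (b), and then let $\varepsilon\to0$. ∎

**3) Test functions.** Let $B\ge1$. Call $I$ *$B$-regular* if, for infinitely many $N$,

$$\mu_I(q_I\le N/B)\le|I|/4\qquad\text{and}\qquad\|\mathcal E_I\|_{L^2(\mathbb S)}\le BN|I|.\tag{A.6}$$

By Lemma 3(a,b), Markov's inequality and Fatou's lemma, an interval fails to be $B$-regular with probability at most $K/B$, whatever its length.

Now fix $s$ and apply Fatou's lemma to the dyadic subintervals of $[0,t]$ that contain $s$. With probability at least $1-K/B$, infinitely many of them are $B$-regular. Letting $B\to\infty$ and using Fubini's theorem, we obtain:

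> (∗) Almost surely, for almost every $s$ there is a $B$ such that $s$ lies in arbitrarily short $B$-regular intervals.

The next lemma is deterministic.

**Lemma 4.** *For each $B$ there is $\kappa>0$, depending only on $B$, with the following property. If $I$ is $B$-regular and $v\in\mathbb S$, there are smooth 1-Lipschitz functions $\phi_N$ on $\mathbb R^2$, indexed by infinitely many $N$, such that $\phi_N\to0$ locally uniformly and $\int v\cdot\nabla\phi_N\,d\mu_I\ge\kappa|I|$.*

*Proof of Lemma 4.* Take $N$ satisfying (A.6), and let $G=\{q_I>N/(81B)\}$. By (A.3), $G$ contains the disc of radius $2\rho$ around every point at which $q_I>N/B$. Therefore

$$\int_Gq_I\ge\frac34\cdot\frac45|I|=\frac35|I|,\qquad|G|\le\frac{81B|I|}N,\qquad\|q_I\|_2^2\le KBN|I|.\tag{A.7}$$

For $0<\alpha<1/2$, choose a smooth even function $\chi$ on $\mathbb R$, with values in $[0,1]$, that vanishes near 0 and equals 1 outside $[-\alpha,\alpha]$. Define a real function $\psi$, up to a constant, by

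$$\widehat{\nabla\psi}(\xi)=\chi\Big(\frac{v\cdot\xi}{\|\xi\|}\Big)\frac{\xi}{v\cdot\xi}\,\widehat{1_G}(\xi).$$

The right side is the transform of a curl-free $L^2$ field, so $\psi$ exists. A multiplier that is homogeneous of degree zero and smooth on $\mathbb S$ is bounded on $L^4$, see Stein (1970). Hence $\|\nabla\psi\|_4^4\le K_\alpha|G|$, where $K_\alpha$ does not depend on $v$ by rotation invariance.

The transform of $v\cdot\nabla\psi-1_G$ is bounded by $|\widehat{1_G}|$ and is supported in the cone $|v\cdot\xi|\le\alpha\|\xi\|$. By Plancherel's theorem, Cauchy–Schwarz and (A.6),

$$\Big|\int(v\cdot\nabla\psi-1_G)\,q_I\Big|\le K|G|^{1/2}\Big(\int_{|v\cdot\theta|\le\alpha}\mathcal E_I\,d\theta\Big)^{1/2}\le KB\alpha^{1/4}|I|.$$

Fix $\alpha=\alpha(B)$ so that this is at most $|I|/5$.

We next use Lipschitz truncation, as in Acerbi and Fusco (1984). For $\Lambda>0$, there is a $K_1\Lambda$-Lipschitz function $\psi_\Lambda$ that agrees with $\psi$ outside a set of measure at most $K\Lambda^{-4}\|\nabla\psi\|_4^4$, with absolute constants $K_1$ and $K$. It is obtained by extending $\psi$ from the set on which the maximal function of $\|\nabla\psi\|$ is at most $\Lambda$. Consequently $\|\nabla\psi_\Lambda\|_4\le K\|\nabla\psi\|_4$, and Hölder's inequality gives

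$$\|\nabla\psi-\nabla\psi_\Lambda\|_2\le K\Lambda^{-1}\|\nabla\psi\|_4^2\le K_\alpha\Lambda^{-1}|G|^{1/2}.$$

By (A.7), replacing $\psi$ with $\psi_\Lambda$ changes $\int(v\cdot\nabla\psi)q_I$ by at most $K_\alpha B|I|/\Lambda$. Fix $\Lambda=\Lambda(B)$ so that this too is at most $|I|/5$.

Let $\phi_N=(K_1\Lambda)^{-1}\psi_\Lambda*\eta_N$, shifted so that $\phi_N(0)=0$. This function is smooth and 1-Lipschitz, and

$$\int v\cdot\nabla\phi_N\,d\mu_I=\frac1{K_1\Lambda}\int(v\cdot\nabla\psi_\Lambda)\,q_I\ge\frac{|I|}{5K_1\Lambda}.$$

Finally, $\|\nabla\phi_N\|_4^4=O(1/N)$. So $\phi_N\to0$ locally uniformly, by Morrey's inequality. ∎

**4) Proof of (i).** For a dyadic interval $I$, let $\zeta_I=\Xi X_{\inf I}-Y_{\inf I}$. Fix an outcome at which (A.1), (∗) and Lemma 3(c), with $\zeta=\zeta_J-\zeta_I$, hold for all of the countably many choices of $(\Xi,k,I,J)$.

Let $T_0$ be the set of continuity points of $c$ in $T\cap(0,t)$. It omits only countably many points of $T$. Given $s<s'$ in $T_0$, choose a rational $\Xi$ for which both $\Xi c_s\Xi^\intercal$ and $\Xi c_{s'}\Xi^\intercal$ are positive definite. This is possible because their determinants are nonzero polynomials in $\Xi$. Then choose $k$ and disjoint dyadic intervals $I\ni s$ and $J\ni s'$ on which $\Xi c\,\Xi^\intercal\in\mathcal K_k$.

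By (A.1) and Lemma 3(c), the occupation measures of $\Xi X$ during $I$ and $J$ are mutually singular. After deleting a null set of times, the images of $I$ and $J$ under $X$ are therefore disjoint. There are countably many such pairs of intervals, so $X$ is injective on a Borel subset of $T$ of full measure. An injective Borel map has a Borel image and a Borel inverse, which proves (i).

**5) Proof of (ii).** Keep the same outcome. Let $S$ be a flow, with Lebesgue decomposition $S=w\mu+S^\perp$, and suppose that $w\mu\ne0$. Then there is $s\in T_0$ with three properties: $w_0:=w(X_s)\ne0$; $s$ is a Lebesgue point of $u\mapsto w(X_u)1_T(u)$; and (∗) holds at $s$ for every $(\Xi,k)$.

Choose $(\Xi,k)$ so that $\Xi w_0\ne0$ and $\Xi c\,\Xi^\intercal\in\mathcal K_k$ near $s$. Take $B$ from (∗) and $\kappa$ from Lemma 4. Choose a $B$-regular interval $I\ni s$ so short that $I\subset T$, that $Y=\Xi X-\zeta_I$ on $I$, and that

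$$\|\Xi\|\int_I\|w(X_u)-w_0\|du\le\tfrac12\kappa\|\Xi w_0\||I|.$$

Apply Lemma 4 with $v=\Xi w_0/\|\Xi w_0\|$, and set $\varphi_N(x)=\phi_N(\Xi x-\zeta_I)$. Let $E$ be the intersection of $\mathsf s^{-1}(I)$ with a Borel set that carries $\mu$ and is null for $S^\perp$. By (i),

$$\int_E\nabla\varphi_N\cdot dS=\int_Iw(X_u)\cdot\nabla\varphi_N(X_u)\,du\ge\tfrac12\kappa\|\Xi w_0\||I|>0.\tag{A.8}$$

On the other hand, for every $\chi\in C_c^\infty(\mathbb R^d)$,

$$\int\chi\nabla\varphi_N\cdot dS=-\int\varphi_N\chi\,d(\operatorname{div}S)-\int\varphi_N\nabla\chi\cdot dS\to0.$$

The gradients $\nabla\varphi_N$ are uniformly bounded, and such functions $\chi$ approximate $1_E$ in $L^1(|S|)$. So the left side of (A.8) tends to zero, a contradiction. ∎

### Appendix A.4 Proof of Theorem 1

The lower bound in (i) is Lemma 1(i). For the rest, fix a path on which Proposition 1 holds and $|T|=t$, and let $0<\varepsilon<1/2$. Constants may depend on the path, along which $X$ and $c$ are bounded, but not on $\varepsilon$.

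Partition a ball containing the path into finitely many Borel sets of diameter at most $\varepsilon$. Choose them so that on the $j$th set, $\Gamma_{\mathsf s(x)}$ is within $\varepsilon$ of a fixed matrix $\Gamma^j$ with orthonormal columns. By inner regularity, these sets contain nonempty compact sets $C_j$ whose union $C$ satisfies $\mu(\mathbb R^d\setminus C)\le\varepsilon$. Take $f_0\in C_c^\infty(\mathbb R^d;\mathbb R^r)$ equal to distinct constants $y_j$ on the sets $C_j$. After multiplying $f_0$ by a small number, we may assume $\|\partial f_0\|_{\rm op}\le\varepsilon$.

*The decoder.* Let $\psi$ be smooth and compactly supported on $[0,\infty)$, with $|\psi'|\le1$ and $\psi(x)=x$ near 0. The map $\Psi(y)=\psi(\|y\|)y/\|y\|$ is nonexpansive, since the singular values of its Jacobian are $|\psi'(\|y\|)|$ and $|\psi(\|y\|)|/\|y\|$. Take the support so small that $\|\Psi\|\le\varepsilon$ and the maps $\Psi(\cdot-y_j)$ have disjoint supports. Then

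$$g(y)=\sum_j\Gamma^j\Psi(y-y_j)$$

is nonexpansive, and $\partial g=\Gamma^j$ on a small ball $B_j$ around $y_j$.

For (iii) we use instead $\tilde g=g+\sum_j\chi_jx_j$. Here $x_j\in C_j$, and the $\chi_j$ are smooth cutoffs with values in $[0,1]$, disjoint compact supports, and $\chi_j=1$ on $B_j$.

*The encoder.* Set

$$H_0=(1-2\varepsilon)\sum_j1_{C_j}\Gamma^{j\intercal},\qquad H=\frac{H_0-\partial f_0}{1-\varepsilon}.$$

Then $\|H\|_{\rm op}\le1$. By Proposition 1(ii), Lemma 2 provides maps $\phi_n$ for this $H$. Put $f_n=f_0+(1-\varepsilon)\phi_n$. Each $f_n$ is nonexpansive, $\partial f_n\to H_0$ in $L^2(\mu)$, and $f_n(C_j)\subset B_j$ for large $n$.

It follows that the upper limit of the integral in (4) for $(f_n,g)$ is at most $K\varepsilon$. Both decoders have bounded Jacobians, so the Jacobians of $g\circ f_n$ and $\tilde g\circ f_n$ converge in $L^2(\mu)$ to $(1-2\varepsilon)\sum_j1_{C_j}\Gamma^j\Gamma^{j\intercal}$. As $\mathcal D(\Gamma_s\Gamma_s^\intercal,c_s)=0$, both losses have limits at most $L^{\rm real}_t+K\varepsilon$.

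Finally, for large $n$, $\|x-\tilde g(f_n(x))\|$ is at most $2\varepsilon$ on $C$ and at most $K$ elsewhere on the path. Since $\varepsilon$ is arbitrary, all three statements follow. ∎

### Appendix A.5 Proof of Proposition 2

Sufficiency is clear. For necessity, choose a subsequence of dyadic partitions along which the realized covariance converges to $\int_0^\cdot c_s\,ds$ uniformly, almost surely. On such a path, for every smooth $F$, the sum of the squared increments of $F(X)$ converges to $\int_0^t\nabla F(X_s)^\intercal c_s\nabla F(X_s)ds$. Thus, if $F$ vanishes on the path, so does $\nabla F$.

Suppose that $L_t(h)=L^{\rm real}_t$, and put $A=\partial h$. By Lemma 1(i) and continuity, $A\in\mathcal P_r$ at every point of the path. So $A-A^\intercal$ and $A^2-A$ vanish there, and so do their derivatives. Consider the trilinear form $\tau(u,v,w)=u^\intercal(\partial_wA)v$ at a point of the path.

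It is symmetric in $(v,w)$ because it is a second derivative of $h$. It is symmetric in $(u,v)$ because $\partial_w(A-A^\intercal)=0$. The identity $(\partial_wA)A+A(\partial_wA)=\partial_wA$ shows that $\tau(u,v,w)=0$ when $u$ and $v$ both lie in the range of $A$, or both in its kernel. Among any three eigenvectors of $A$, two are of the same kind. Hence $\tau=0$.

Therefore $\partial A$, and with it $\partial^2A$, vanishes on the path. This gives $\|A(X_u)-A(X_s)\|\le K\|X_u-X_s\|^3$. Summing along the partitions shows that $A(X_s)$ is constant. So $L_t(h)$ is the loss of a linear autoencoder, and $L^{\rm lin}_t=L^{\rm real}_t$. ∎

### Appendix A.6 Proof of Corollary 1

We first show that

$$\sup_{h\in\mathcal A_1(k_n)}|\widehat L_n(h)-L_t(h)|\xrightarrow{\rm p}0.\tag{A.9}$$

The supremum is measurable by separability, and we may localize as in Appendix A.3. The matrix function $G_h=(\mathbb I-\partial h)^\intercal(\mathbb I-\partial h)$ is bounded by $K$ and is $Kk_n$-Lipschitz. Put $\xi_i=\Delta_i^nX\,1_{\{\|\Delta_i^nX\|\le u_n\}}$. By Taylor's formula,

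$$\Big|\widehat L_n(h)-\sum_i\xi_i^\intercal G_h(X_{(i-1)\Delta_n})\xi_i\Big|\le Kk_nu_n\sum_i\|\xi_i\|^2.$$

Let $X'=\int\sigma\,dW$. Considering separately the cases $\|\Delta_i^nX'\|\le u_n/2$ and $\|\Delta_i^nX'\|>u_n/2$ gives

$$\|\xi_i-\Delta_i^nX'\|^2\le2u_n\|\Delta_i^n(X-X')\|+36\|\Delta_i^nX'\|^4/u_n^2.$$

The sum of these bounds has expectation at most $K(u_n+\Delta_n/u_n^2)\to0$. Hence $\sum_i\|\xi_i\|^2=O_p(1)$, and we may replace $\xi_i$ by $\Delta_i^nX'$, uniformly in $h$.

Group the observations into blocks of a fixed length $\ell$. Freeze $G_h(X)$ at the start of each block, both in the sum and in (2). The supremum over $h$ of the resulting error has expectation at most $Kk_n\sqrt{\ell\Delta_n}\to0$. Apart from a vanishing boundary term, the remaining difference is at most

$$K\sum_{\text{blocks}}\Big\|\sum_{i\in\text{block}}\Big(\Delta_i^nX'(\Delta_i^nX')^\intercal-\int_{(i-1)\Delta_n}^{i\Delta_n}c_s\,ds\Big)\Big\|.$$

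The inner terms are martingale differences, so this has expectation at most $K\ell^{-1/2}$. Letting $n\to\infty$ and then $\ell\to\infty$ proves (A.9).

The autoencoders built in Appendix A.4 have bounded second derivatives. So $\inf_{\mathcal A_1(k_n)}L_t\to L^{\rm real}_t$ almost surely, and the first claim follows.

For the second, (A.9) gives $\int_0^t\mathcal D(\partial\hat h_n(X_s),c_s)ds\xrightarrow{\rm p}0$. Consider the compact set of matrices with rank at most $r$ and operator norm at most 1. For almost every $s$, the continuous function $\mathcal D(\cdot,c_s)$ vanishes on this set only at $\Gamma_s\Gamma_s^\intercal$, by Lemma 1(i). Hence $\partial\hat h_n(X_s)\to\Gamma_s\Gamma_s^\intercal$ in $\mathrm P\otimes ds$-measure, and bounded convergence finishes the proof. ∎

### Appendix A.7 Proof of Theorem 2

We use Theorem 3.1 of Friesecke, James, and Müller (2002). For a ball $E\subset\mathbb R^d$ with $d\ge2$, there is a constant $K_E$ such that every $w\in W^{1,2}(E;\mathbb R^d)$ admits $O\in SO(d)$ with

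$$\int_E\|\partial w-O\|^2\le K_E\int_E\operatorname{dist}^2(\partial w,SO(d)).$$

By composing with a reflection, the same holds for orthogonal matrices of determinant $-1$.

Let $\Delta=\mathrm EL_t(h)-\mathrm EL^{\rm real}_t$. Choose a Borel map $Q:\mathbb R^d\to\mathcal P_r$ with $Q\,\partial h=\partial h$. By Lemma 1(i),

$$\mathrm E\int_0^t\mathcal D(Q(X_s),c_s)\,ds+m\int\|Q-\partial h\|^2p\le\Delta.$$

The matrix $2Q-\mathbb I$ is orthogonal, with constant determinant $(-1)^{d-r}$. Apply the rigidity theorem to $w(x)=2h(x)-x$, and let $p_0=\inf_Ep>0$. We obtain a constant matrix $O$ with

$$\int_E\big\|Q-\tfrac12(\mathbb I+O)\big\|^2\le K_E\frac{\Delta}{mp_0}.$$

Let $\Pi$ be a point of $\mathcal P_r$ nearest to $\frac12(\mathbb I+O)$. Then $\|Q-\Pi\|\le2\|Q-\frac12(\mathbb I+O)\|$, and also $\|Q-\Pi\|^2\le2r$. For any $p_1>0$, integrating the first inequality in (3) gives

$$\frac mM\big(\bar L^{\rm lin}_t-\mathrm EL^{\rm real}_t\big)\le\Delta+K_E\frac{p_1}{p_0}\Delta+mr\int_{E^c\cup\{p>p_1\}}p.$$

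Taking $E$ and $p_1$ large proves (5).

By (5), $\inf_h\mathrm EL_t(h)=\mathrm EL^{\rm real}_t$ if and only if $\bar L^{\rm lin}_t=\mathrm EL^{\rm real}_t$. The latter means that $\mathcal D(\Pi,c_s)=0$ almost everywhere for some nonrandom $\Pi\in\mathcal P_r$, which is the stated condition. ∎

### Appendix A.8 Proof of Theorem 3

**1) The bound.** Let $U$ be uniform on $[0,1]$ and independent of everything else, and put $x_t=X_{Ut}/\sqrt t$. By Assumption 4(c), the law of $x_t$ converges in total variation to a density $p$. We claim that, for every bounded Borel function $\psi$,

$$\mathrm E\big(\psi(x_t)c_{Ut}\big)\to\bar c\int\psi p.\tag{A.10}$$

For bounded Lipschitz $\psi$, consider $\mathrm E\int_0^1\psi(X_{ut}/\sqrt t)(c_{ut}-\bar c)du$. Cut $[0,1]$ into $J$ equal pieces and freeze the first factor on each. The frozen terms tend to zero by (a). By (b), the upper limit of the freezing error tends to zero as $J\to\infty$. Approximation in $L^1(p)$, together with the convergence in total variation, extends (A.10) to Borel $\psi$.

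Take a sequence of horizons along which the lower limit in (6) is attained. The maps $\tilde h_t(x)=(h_t(\sqrt tx)-h_t(0))/\sqrt t$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly to a Lipschitz map $\tilde h$, and their Jacobians converge weakly-∗ in $L^\infty$. Under this convergence all minors of the Jacobian converge weakly-∗, see Dacorogna (2008, Chapter 8). The minors of order $r+1$ vanish, so $\partial\tilde h$ has rank at most $r$ almost everywhere.

Choose a Borel map $\Pi:\mathbb R^d\to\mathcal P_r$ with $\partial\tilde h(\mathbb I-\Pi)=0$ almost everywhere. Apply (3) with $A=\partial\tilde h_t(x_t)=\partial h_t(X_{Ut})$, $c=c_{Ut}$ and $\Pi=\Pi(x_t)$, and take expectations:

$$\frac1t\Big\{\mathrm EL_t(h_t)-\Big(1-\frac mM\Big)\mathrm EL^{\rm real}_t\Big\}\ge\frac mM\,\mathrm E\,\mathrm{Tr}\big((\mathbb I-\Pi(x_t))c_{Ut}\big)-2m\,\mathrm E\,\mathrm{Tr}\big(\partial\tilde h_t(x_t)(\mathbb I-\Pi(x_t))\big).$$

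The last expectation converges to $\int\mathrm{Tr}(\partial\tilde h(\mathbb I-\Pi))p=0$. By (A.10), the preceding one converges to

$$\int\mathrm{Tr}\big((\mathbb I-\Pi)\bar c\big)p\ge\sum_{j>r}\lambda_j(\bar c)=\lim_t\bar L^{\rm lin}_t/t.$$

This proves (6).

**2) Sharpness.** For small $\varepsilon>0$, let $\theta=\varepsilon\cos x_1$ and $\gamma=(\cos\theta,\sin\theta)^\intercal$. Let $a(x)$ be block diagonal, with blocks

$$m\mathbb I_2+(M-m)\gamma\gamma^\intercal,\qquad M\mathbb I_{r-1},\qquad m\mathbb I_{d-r-1}.$$

Let $X$ be the diffusion started at 0 with generator $\frac12\operatorname{div}(a\nabla)$. Then $c_s=a(X_s)$, and Assumptions 1 and 3 hold.

Modulo $2\pi\mathbb Z^d$, the process is ergodic with uniform invariant law, which gives Assumption 4(a). Periodic uniformly elliptic diffusions with zero mean drift satisfy a functional central limit theorem with a nondegenerate Brownian limit (Bhattacharya (1985)), which gives (b). The density of $X_t/\sqrt t$ is the time-one heat kernel of a divergence form operator with the same ellipticity bounds. By Nash (1958), such kernels are uniformly bounded and equicontinuous. They therefore converge pointwise, and Scheffé's lemma gives (c).

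Here $L^{\rm real}_t=(d-r)mt$. Averaging $a$ over a period yields

$$\lim_t\frac{\bar L^{\rm lin}_t-L^{\rm real}_t}t=(M-m)\frac{\varepsilon^2}2+O(\varepsilon^4).$$

Put $\beta=1-m/M$ and $\kappa=(1+\varepsilon^2)^{-1/2}$. Use the encoder $f(x)=(x_1,x_3,\dots,x_{r+1})$ and the decoder for which

$$h(x)=(\kappa x_1,\ \kappa\beta\varepsilon\sin x_1,\ x_3,\dots,x_{r+1},\ 0,\dots,0)^\intercal.$$

Both maps are nonexpansive, and

$$\mathcal D(\partial h,a)=\big(m\beta^2+(M-m)(1-\beta)^2\big)\theta^2+O(\varepsilon^4)=\frac mM(M-m)\theta^2+O(\varepsilon^4).$$

By ergodicity,

$$\lim_t\frac{\mathrm EL_t(h)-L^{\rm real}_t}{\bar L^{\rm lin}_t-L^{\rm real}_t}=\frac mM+O(\varepsilon^2).$$

Hence (6) fails for any larger weight once $\varepsilon$ is small enough. ∎
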